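# A short proof of the eigenvalue bounds for inexact block factorization preconditioners with a three-by-three block structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Huang bounded the real and imaginary parts of the eigenvalues of a symmetric double saddle point matrix under eight inexact block factorization preconditioners. Their theorem assumes positive definite approximations of the leading block and of both Schur complements. It also assumes that the largest eigenvalues of the preconditioned leading block and first Schur complement are at most 2, with product less than 2. We give a short, self-contained proof with the same hypotheses and the same constants. Eliminating one block of the eigenvector gives a scalar identity for the eigenvalue, and a single inequality between complex numbers controls both its real and its imaginary part.

**Key words.** double saddle point matrix, block factorization preconditioner, eigenvalue bound, Rayleigh quotient

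**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction

This paper concerns preconditioners for the linear system

$$
Ku=b,\qquad K=\begin{pmatrix}A&B^T&0\\ B&0&C^T\\ 0&C&D\end{pmatrix}. \tag{1.1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ has rank $m$, and $D\in\mathbb R^{l\times l}$ is symmetric positive semidefinite. If $D$ is singular, $C\in\mathbb R^{l\times m}$ is required to have rank $l$. Such systems occur in constrained least squares, incompressible flow and PDE-constrained optimization; see the references in [10].

For two-by-two block matrices, Notay [9] gave a unified eigenvalue analysis of block diagonal, block triangular and block factorization preconditioners. For (1.1), Song and Huang [10, Theorem 4.1] treated eight preconditioners at once and enclosed each preconditioned spectrum in an explicit rectangle.

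Their proof, the only one we know of, first transforms the preconditioned matrix into one with symmetric and skew-symmetric couplings. This needs a limiting argument when the preconditioned leading block has the eigenvalue 1. The new matrix is then partitioned differently in each of three cases. Its blocks are estimated by the Weyl and Poincaré inequalities and by eigenvalue inequalities for products. The estimates are combined by a generalized Bendixson theorem in two cases, and by a result of Benzi and Simoncini [3] in the remaining one.

Other preconditioners for double saddle point matrices have also been analyzed: block diagonal ones in [6], block triangular ones in [2, 5, 8], and a parameterized block LU preconditioner in [1]. In [1, 5, 8], real eigenvalues are located by eliminating the first block of the eigenvector and passing to Rayleigh quotients, a technique used for two-by-two blocks in [4]. Nonreal eigenvalues receive a separate argument there. Elimination of a block is also a standard source of spectral enclosures for operator matrices [7, 11].

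We start from the same elimination, and take the scaling and the parameters from [10]. The added ingredient is Lemma 3.1, a form of the classical fact that inversion maps a line to a circle. It applies to real and nonreal eigenvalues alike, and it bounds both the real and the imaginary part. The limiting argument, the Bendixson theorems, the result of [3] and the eigenvalue inequalities listed above are then unnecessary. From matrix theory we need only simultaneous diagonalization, Rayleigh quotients and the Cauchy–Schwarz inequality. The three cases enter only when the resulting scalar bounds are compared with the constants of [10].

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x^*$ for the conjugate transpose, and $(x;y;z)$ for a block column vector. For real $e$, we put $e^+=\max\{e,0\}$ and $e^-=\max\{-e,0\}$.

Section 2 describes the preconditioners and derives the scalar identity. Section 3 contains two scalar lemmas. The theorem is stated and proved in section 4 and specialized to the eight preconditioners in section 5. Section 6 concludes.

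## 2. The preconditioners and a scalar identity

Let $S=BA^{-1}B^T$, and let $M_A$, $\widehat S$, $\widehat M_S$ be SPD approximations of $A$, $S$, $D+CS^{-1}C^T$. The preconditioners of [10] are

$$
M=\begin{pmatrix}I&0&0\\ BY_A&I&0\\ 0&-CW_S&I\end{pmatrix}
\begin{pmatrix}M_A&0&0\\ 0&-\widehat S&0\\ 0&0&\widehat M_S\end{pmatrix}
\begin{pmatrix}I&Z_AB^T&0\\ 0&I&-W_SC^T\\ 0&0&I\end{pmatrix}, \tag{2.1}
$$

where

$$
Y_A=pM_A^{-1},\qquad Z_A=qM_A^{-1},\qquad W_S=w\widehat S^{-1},\qquad p,q,w\in\{0,1\}.
$$

Let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $M_A^{-1}A$, and put

$$
\gamma_j=1-(1-p\mu_j)(1-q\mu_j),\qquad e_j=\mu_j(1-\gamma_j). \tag{2.2}
$$

These are the eigenvalues of $Y_AA+Z_AA-Y_AAZ_AA$ and of $(I-Y_AA)(I-Z_AA)M_A^{-1}A$, respectively.

Choose a real $X$ with $X^TM_AX=I$ and $X^TAX=\operatorname{diag}(\mu_j)$, and set $V=\operatorname{diag}(X,\widehat S^{-1/2},\widehat M_S^{-1/2})$. The matrices $V^TKV$ and $V^TMV$ again have the forms (1.1) and (2.1), with the same $p,q,w$. This replacement changes $M^{-1}K$, $M_A^{-1}A$, $\widehat S^{-1}S$, $\widehat M_S^{-1}D$ and $\widehat M_S^{-1}C\widehat S^{-1}C^T$ only by similarities, the last two by the same one. We may therefore assume in all proofs that

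$$
M_A=I,\qquad \widehat S=I,\qquad \widehat M_S=I,\qquad A=\operatorname{diag}(\mu_j). \tag{2.3}
$$

In these coordinates, let

$$
G=BA^{-1/2},\qquad \Gamma=\operatorname{diag}(\gamma_j),\qquad N=C(I-wG\Gamma G^T).
$$

Note that $GG^T=S$.

**Theorem 2.1.** *Assume (2.3), and let $\lambda\notin\{\mu_1,\dots,\mu_n\}$ be an eigenvalue of $M^{-1}K$. There are $y\in\mathbb C^m$ and $z\in\mathbb C^l$ with $\|y\|^2+\|z\|^2=1$ such that*

$$
\lambda=z^*(D+2wCC^T)z+2\mathrm i\operatorname{Im}(z^*Ny)+\sum_{j=1}^n\Big[\gamma_j\big(|\alpha_j|^2-|\beta_j|^2\big)+R_j\Big], \tag{2.4}
$$

*where*

$$
\alpha=G^Ty,\qquad \beta=wG^TC^Tz,\qquad R_j=\frac{e_j\,\overline{(\alpha_j-\beta_j)}\,(\alpha_j+\beta_j)}{\mu_j-\lambda}.
$$

*Proof.* Let $Ku=\lambda Mu$ with $u\ne0$. Let $(x;y;z)$ be the image of $u$ under the last factor in (2.1), and put $v=y+wC^Tz$. Then

$$
u=(x-qB^Tv;\ v;\ z),\qquad Mu=(x;\ pBx-y;\ wCy+z).
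$$

The three block rows of $Ku=\lambda Mu$ become

$$
\begin{aligned}
(\lambda I-A)x&=(I-qA)B^Tv,\\
\lambda y&=B\big(qB^Tv-(1-p\lambda)x\big)-C^Tz,\\
\lambda z&=Dz+Cv-wC(\lambda y).
\end{aligned}
$$

The first row determines $x$ linearly from $(y;z)$. Hence $(y;z)\neq0$, and we scale it to have norm 1. Let $F$ be the diagonal matrix with entries

$$
\mu_j\left(q+\frac{(1-p\lambda)(1-q\mu_j)}{\mu_j-\lambda}\right)=\frac{\mu_j-\gamma_j\lambda}{\mu_j-\lambda}=\gamma_j+\frac{e_j}{\mu_j-\lambda}.
$$

Substitute the first row into the second, and the second into the third. Since $G^Tv=\alpha+\beta$, this gives

$$
\begin{aligned}
\lambda y&=GF(\alpha+\beta)-C^Tz,\\
\lambda z&=(D+2wCC^T)z+Cy-wCGF(\alpha+\beta).
\end{aligned}
$$

Multiplying by $y^*$ and $z^*$ and adding, we obtain

$$
\lambda=z^*(D+2wCC^T)z+2\mathrm i\operatorname{Im}(z^*Cy)+(\alpha-\beta)^*F(\alpha+\beta).
$$

In the last term, $F-\Gamma$ contributes $\sum_jR_j$, and $\Gamma$ contributes $\alpha^*\Gamma\alpha-\beta^*\Gamma\beta-2\mathrm i\operatorname{Im}(\beta^*\Gamma\alpha)$. As $z^*Cy-\beta^*\Gamma\alpha=z^*Ny$, this is (2.4). ∎

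## 3. Two scalar lemmas

**Lemma 3.1.** *Let $e\in\mathbb R$ and $a,b,\zeta\in\mathbb C$ with $\zeta\ne0$. Then*

$$
-e^-|a|^2-e^+|b|^2\ \le\ \operatorname{Re}\zeta\cdot\operatorname{Re}\frac{e\,\overline{(a-b)}\,(a+b)}{\zeta}\ \le\ e^+|a|^2+e^-|b|^2 .
$$

*Proof.* The number $k=\overline{(a-b)}(a+b)$ has real part $|a|^2-|b|^2$ and modulus $|a^2-b^2|\le|a|^2+|b|^2$. Since $2(\operatorname{Re}\zeta)/\zeta=1+\bar\zeta/\zeta$, the middle expression equals

$$
\tfrac e2\big(|a|^2-|b|^2\big)+\tfrac e2\operatorname{Re}\big(k\bar\zeta/\zeta\big).
$$

The second term has absolute value at most $\frac{|e|}2(|a|^2+|b|^2)$, and $e^\pm=(|e|\pm e)/2$. ∎

For $\xi\ge0$, the solutions of $(g-1)^2=\xi g$ are

$$
g_1(\xi)=1+\tfrac12\xi-\sqrt{\tfrac14\xi^2+\xi},\qquad g_2(\xi)=1+\tfrac12\xi+\sqrt{\tfrac14\xi^2+\xi}.
$$

They satisfy $g_1g_2=1$ and $0<g_1\le1\le g_2$.

**Lemma 3.2.** *Let $a>0$, $b\ge0$ and $0\le c\le\xi a$. The zeros of $(t-a)(t-b)-ct$ are real and lie in*

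$$
\big[\min\{a,b\}\,g_1(\xi),\ \max\{a,b\}\,g_2(\xi)\big].
$$

*Proof.* The polynomial is nonpositive at $d=\max\{a,b\}$, so it has real zeros $t_1\le d\le t_2$. From

$$
(t_2-d)^2\le(t_2-a)(t_2-b)=ct_2\le\xi d\,t_2
$$

we get $t_2\le d\,g_2(\xi)$. Hence $t_1=ab/t_2\ge\min\{a,b\}\,g_1(\xi)$. ∎

## 4. Eigenvalue bounds for the preconditioned matrix $M^{-1}K$

As in [10], each pair below denotes the smallest and the largest eigenvalue of the matrix beside it.

| Pair | Matrix | Pair | Matrix |
|---|---|---|---|
| $\underline\mu,\ \bar\mu$ | $M_A^{-1}A$ | $\underline\gamma,\ \bar\gamma$ | $Y_AA+Z_AA-Y_AAZ_AA$ |
| $\underline\nu,\ \bar\nu$ | $\widehat S^{-1}S$ | $\underline\varphi,\ \bar\varphi$ | $W_SS$ |
| $\underline\omega,\ \bar\omega$ | $\widehat M_S^{-1}C\widehat S^{-1}C^T$ | $\underline\phi,\ \bar\phi$ | $\widehat M_S^{-1}CW_SC^T$ |
| $\underline\tau,\ \bar\tau$ | $\widehat M_S^{-1}D$ | $\underline\kappa,\ \bar\kappa$ | $\widehat M_S^{-1}(D+CW_SC^T)$ |

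Further, set

$$
\varrho(s,t)=\max\{(s-1)^2,(1-t)^2\},\qquad
\widehat\xi=\frac{\bar\phi\bar\varphi(1-\underline\gamma)}{\underline\mu},\qquad
\xi_1=\bar\nu-\frac{\bar\nu}{\bar\mu},
$$

$$
\big(\underline h_W(t),\bar h_W(t)\big)=
\begin{cases}(\underline\kappa,\ \bar\kappa),&0\le t\le1,\\ (\underline\tau+\underline\phi,\ \bar\tau+\bar\phi),&1<t\le2.\end{cases}
$$

The statement distinguishes three cases, and we attach a pair $(c_1,c_2)$ to each:

- **Case I:** $\bar\gamma\le1$, with $(c_1,c_2)=(1,1)$.
- **Case II:** $\underline\gamma\ge1$, with $(c_1,c_2)=(\underline\mu,\bar\mu)$.
- **Case III:** $\underline\gamma<1<\bar\gamma$, with $(c_1,c_2)=(1,\bar\mu)$.

We abbreviate

$$
\underline\sigma=\underline h_W(c_2\bar\varphi)+\underline\phi\,(1-c_2\bar\varphi),\qquad
\bar\sigma=\bar h_W(c_2\bar\varphi)+\bar\phi\,(1-c_1\underline\varphi).
$$

With these abbreviations, Table 1 below is Table 1 of [10], with the outer factors $g_1(\widehat\xi)$ and $g_2(\widehat\xi)$ moved inside the braces.

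**Theorem 4.1** (Song and Huang [10]). *Let $K$ be as in (1.1), and let $M$ be as in (2.1) with $M_A$, $\widehat S$, $\widehat M_S$ SPD. Suppose that $\bar\mu\le2$, $\bar\nu\le2$ and $\bar\mu\bar\nu<2$. With the constants of Table 1, every eigenvalue $\lambda$ of $M^{-1}K$ satisfies*

$$
\underline\eta\le\operatorname{Re}\lambda\le\bar\eta,\qquad|\operatorname{Im}\lambda|\le\rho .
$$

**Table 1.** The constants in Theorem 4.1.

| Case | Constant | Value |
|---|---|---|
| I | $\underline\eta$ | $\min\{\underline\mu\,g_1(\widehat\xi),\ \underline\sigma\,g_1(\widehat\xi),\ \underline\gamma\,\underline\nu\}$ |
| | $\bar\eta$ | $\max\{\bar\mu\,g_2(\widehat\xi),\ \bar\sigma\,g_2(\widehat\xi),\ \bar\gamma\bar\nu\}$ |
| | $\rho^2$ | $\bar\omega-\bar\phi+\bar\phi\,\varrho(\bar\gamma\bar\varphi,\underline\gamma\,\underline\varphi)+\bar\nu\,\lambda_{\max}\big((I-Y_AA)(I-Z_AA)M_A^{-1}A\big)$ |
| II | $\underline\eta$ | $\min\{\underline\mu\,g_1(\xi_1),\ \underline\nu\,g_1(\xi_1),\ \underline\sigma\}$ |
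| | $\bar\eta$ | $\max\{\bar\mu\,g_2(\xi_1),\ \bar\nu\,g_2(\xi_1),\ \bar\sigma\}$ |
| | $\rho^2$ | $\bar\omega-\bar\phi+\bar\phi\big((\bar\mu-1)\bar\mu\bar\varphi+\varrho(\bar\mu\bar\varphi,\underline\mu\,\underline\varphi)\big)$ |
| III | $\underline\eta$ | $\min\{\underline\mu\,g_1(\widehat\xi),\ \underline\sigma\,g_1(\widehat\xi),\ g_1(\xi_1),\ \underline\mu\,\underline\nu\,g_1(\xi_1)\}$ |
| | $\bar\eta$ | $\max\{g_2(\widehat\xi),\ \bar\sigma\,g_2(\widehat\xi),\ \bar\mu\,g_2(\xi_1),\ \bar\nu\,g_2(\xi_1)\}$ |
| | $\rho^2$ | $\bar\omega-\bar\phi+\bar\phi\big((\bar\mu-1)\bar\mu\bar\varphi+\varrho(\bar\mu\bar\varphi,\underline\mu\,\underline\varphi)\big)+\bar\nu\,\lambda_{\max}\big(M_A^{-1}A(I-M_A^{-1}A)\big)$ |

*Proof.* By (2.2), $\gamma_j$ equals $0$, $\mu_j$ or $1-(1-\mu_j)^2$ according as $p+q$ is $0$, $1$ or $2$. Thus $\gamma_j\ge0$, because $\bar\mu\le2$. In Cases II and III we have $\gamma_j=\mu_j$ for all $j$: either $p+q=1$, or $p+q=2$ and every $\mu_j$ equals 1.

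In all cases $[\underline\mu,\bar\mu]\subset[\underline\eta,\bar\eta]$, so we may suppose that $\lambda$ is none of the $\mu_j$. Assume (2.3), write $\lambda=t_0+\mathrm is$ with $t_0,s$ real, and take $y,z,\alpha,\beta$ from Theorem 2.1.

Choose unit vectors $\hat y,\hat z$ with $y=\|y\|\hat y$ and $z=\|z\|\hat z$, and define

$$
\nu=\hat y^*S\hat y,\qquad\tau=\hat z^*D\hat z,\qquad\phi=w\,\hat z^*CC^T\hat z .
$$

Let $\varphi$ be the Rayleigh quotient of $wS$ at $C^T\hat z$, or $\varphi=\bar\varphi$ if this vector is zero. Each of $\nu,\tau,\phi,\varphi$ lies between its underlined and overlined counterparts, and $\underline\kappa\le\tau+\phi\le\bar\kappa$. Moreover,

$$
\|\alpha\|^2=\nu\|y\|^2,\qquad\|\beta\|^2=\phi\varphi\|z\|^2. \tag{4.1}
$$

**Step 1: the imaginary part.** Apply Lemma 3.1 with $\zeta=\mathrm i(\mu_j-\lambda)$, whose real part is $s$. It gives

$$
s\operatorname{Im}R_j\le e_j^+|\alpha_j|^2+e_j^-|\beta_j|^2 .
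$$

Put $b_+=\bar\nu\max_je_j^+$ and $b_-=\bar\phi\bar\varphi\max_je_j^-$. Multiplying the imaginary part of (2.4) by $s$ and using (4.1) and $\|y\|^2+\|z\|^2=1$, we get

$$
(s^2-b_+)\|y\|^2-2|s|\,\|N\|\,\|y\|\,\|z\|+(s^2-b_-)\|z\|^2\le0 .
$$

This quadratic form in $(\|y\|,\|z\|)\neq(0,0)$ has determinant $s^2(s^2-\|N\|^2-b_+-b_-)+b_+b_-$. It would be positive definite if $s^2>\|N\|^2+b_++b_-$. Hence

$$
s^2\le\|N\|^2+b_++b_- . \tag{4.2}
$$

If $w=0$, then $\|N\|^2=\bar\omega$ and $\bar\phi=0$. If $w=1$, then $\|C\|^2=\bar\omega=\bar\phi$, and the spectrum of $G\Gamma G^T$ lies in $[\underline\gamma\,\underline\varphi,\bar\gamma\bar\varphi]$. In either event,

$$
\|N\|^2\le\bar\omega-\bar\phi+\bar\phi\,\varrho(\bar\gamma\bar\varphi,\underline\gamma\,\underline\varphi).
$$

By (2.2), $b_+$ is zero in Case II and is the term $\bar\nu\lambda_{\max}(\cdot)$ of Table 1 in Cases I and III. Likewise, $b_-$ is zero in Case I and is $\bar\phi\bar\varphi\bar\mu(\bar\mu-1)$ in Cases II and III. So (4.2) gives $s^2\le\rho^2$.

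**Step 2: the real part.** Put $\sigma(c)=\tau+\phi(2-c\varphi)$ and

$$
\begin{aligned}
P_j(t)&=(t-\mu_j)(t-\gamma_j\nu)-\nu e_j^-,\\
Q_j(t)&=(t-\mu_j)(t-\sigma(\gamma_j))-\phi\varphi e_j^+ .
\end{aligned} \tag{4.3}
$$

Both quadratics are nonpositive at $\mu_j$. Their zeros are therefore real, and the smallest interval $J$ containing the zeros of all $P_j$ and $Q_j$ also contains every $\mu_j$. We claim that $t_0\in J$.

By (4.1), we can write $|\alpha_j|^2=\nu r_j$ and $|\beta_j|^2=\phi\varphi r_j'$, where $r_j,r_j'\ge0$, $\sum_j r_j=\|y\|^2$ and $\sum_j r_j'=\|z\|^2$. (If $\phi\varphi=0$, take $r_j'=\|z\|^2/n$.) The real part of (2.4) then reads

$$
\sum_jT_j=0,\qquad T_j=r_j(\gamma_j\nu-t_0)+r_j'(\sigma(\gamma_j)-t_0)+\operatorname{Re}R_j .
$$

The lower bound in Lemma 3.1, with $\zeta=\mu_j-\lambda$, yields

$$
(\mu_j-t_0)\,T_j\ \ge\ r_jP_j(t_0)+r_j'Q_j(t_0).
$$

Suppose that $t_0\notin J$. Then all $P_j(t_0)$ and $Q_j(t_0)$ are positive, and all $\mu_j-t_0$ have the same strict sign. So the $T_j$ are all nonnegative or all nonpositive. At least one is nonzero, since $\sum_j(r_j+r_j')=1$. This contradicts $\sum_jT_j=0$ and proves the claim.

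**Step 3: comparison with Table 1.** It remains to check that $J\subset[\underline\eta,\bar\eta]$. First,

$$
0\le\underline\sigma\le\sigma(c)\le\bar\sigma\qquad\text{for }c_1\le c\le c_2. \tag{4.4}
$$

Indeed, $c_1\underline\varphi\le c\varphi\le c_2\bar\varphi\le2$ by the hypotheses. If $c_2\bar\varphi\le1$, write $\sigma(c)=(\tau+\phi)+\phi(1-c\varphi)$; otherwise write $\sigma(c)=\tau+\phi(2-c\varphi)$. Each factor then ranges over a nonnegative interval, and taking endpoints gives (4.4).

(a) In Case I or III, let $\gamma_j\le1$. Then $e_j^-=0$ and $\sigma(\gamma_j)=\sigma(1)+\phi\varphi(1-\gamma_j)$, so

$$
P_j(t)=(t-\mu_j)(t-\gamma_j\nu),\qquad Q_j(t)=(t-\mu_j)(t-\sigma(1))-\phi\varphi(1-\gamma_j)\,t .
$$

Here $0\le\phi\varphi(1-\gamma_j)\le\widehat\xi\mu_j$. By Lemma 3.2 and (4.4), the four zeros lie in

$$
\{\gamma_j\nu\}\ \cup\ \big[\min\{\mu_j,\underline\sigma\}\,g_1(\widehat\xi),\ \max\{\mu_j,\bar\sigma\}\,g_2(\widehat\xi)\big]. \tag{4.5}
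$$

(b) In Case II or III, let $\gamma_j=\mu_j\ge1$. Then $e_j^+=0$, so

$$
P_j(t)=(t-\mu_j)(t-\nu)-\nu(\mu_j-1)\,t,\qquad Q_j(t)=(t-\mu_j)(t-\sigma(\mu_j)).
$$

Here $0\le\nu(\mu_j-1)\le\xi_1\mu_j$. By Lemma 3.2 and (4.4), the four zeros lie in

$$
[\underline\sigma,\bar\sigma]\ \cup\ \big[\min\{\mu_j,\underline\nu\}\,g_1(\xi_1),\ \max\{\mu_j,\bar\nu\}\,g_2(\xi_1)\big]. \tag{4.6}
$$

In Case I every index falls under (a), and in Case II every index falls under (b). Replacing $\mu_j$, $\gamma_j$ and $\nu$ by their extreme values in (4.5) or (4.6) gives exactly the entries of Table 1.

In Case III, an index under (a) has $\underline\mu\le\mu_j\le1$ and $\underline\mu\,\underline\nu\le\gamma_j\nu\le\bar\nu$. An index under (b) has $\mu_j\le\bar\mu$ and $\min\{\mu_j,\underline\nu\}\ge\min\{1,\underline\mu\,\underline\nu\}$. Since $g_1\le1\le g_2$ and $\underline\sigma\ge0$, both (4.5) and (4.6) lie in $[\underline\eta,\bar\eta]$. ∎

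## 5. Bounds for the eight preconditioners

Table 2 matches the choices of $(p,q,w)$ with the names used in [10]. In it,

$$
\underline\delta=\min\{\underline\mu(2-\underline\mu),\ \bar\mu(2-\bar\mu)\}.
$$

**Table 2.** The eight preconditioners.

| $(p,q)$ | $w=0$ | $w=1$ | Values used for $(\underline\gamma,\bar\gamma)$ | Case |
|---|---|---|---|---|
| $(0,0)$ | $M_d$ | $M_{f_2}$ | $(0,0)$ | I |
| $(0,1)$ | $M_{ut}$ | $M_{f_3}$ | $(\underline\mu,\bar\mu)$ | I, II or III |
| $(1,0)$ | $M_{lt}$ | $M_{f_4}$ | $(\underline\mu,\bar\mu)$ | I, II or III |
| $(1,1)$ | $M_{f_1}$ | $M_{f_5}$ | $(\underline\delta,1)$ | I |

The individual bounds listed in [10, Theorem 5.1] are the following specialization.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, its bounds hold for each preconditioner in Table 2 with the listed values in place of $(\underline\gamma,\bar\gamma)$.*

*Proof.* In the first three rows the listed values are exact. In the last row, $\gamma_j=\mu_j(2-\mu_j)$, so $\underline\gamma=\underline\delta$ by concavity, and $\bar\gamma\le1$. Raising $\bar\gamma$ to 1 in Case I leaves $\underline\eta$ unchanged and does not decrease $\bar\eta$. It does not decrease $\rho$ either, because $\varrho(s,t)=\max_{t\le r\le s}(1-r)^2$ for $t\le s$. ∎

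*Remark 5.2.* The derivations of (4.2) and of $\operatorname{Re}\lambda\in J$ do not use the restrictions on $\bar\mu$ and $\bar\nu$. The interval $J$, which in general depends on the eigenvector, can be strictly smaller than $[\underline\eta,\bar\eta]$. For example, take $n=m=l=1$, $A=2$, $B=D=1$, $C=0$, $M_A=\widehat S=\widehat M_S=1$ and $M=M_{ut}$. Then

$$
\det(K-\lambda M)=(\lambda-1)(\lambda^2-3\lambda+1),\qquad P_1(t)=t^2-3t+1,\qquad Q_1(t)=(t-1)(t-2).
$$

Thus $J=\big[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2\big]\approx[0.382,\,2.618]$, and both endpoints are eigenvalues. Table 1 gives $\big[\frac{9-\sqrt{17}}{16},\frac{9+\sqrt{17}}4\big]\approx[0.305,\,3.281]$.

## 6. Conclusions

The eigenvalue bounds of Song and Huang follow, under their hypotheses and with their constants, from the identity (2.4) and two scalar lemmas. Lemma 3.1 bounds the imaginary part when applied with $\zeta=\mathrm i(\mu_j-\lambda)$. With $\zeta=\mu_j-\lambda$, it places the real part between the extreme zeros of the quadratics (4.3). Lemma 3.2 then estimates those zeros, and the three cases of the theorem record only which signs occur among the numbers $1-\gamma_j$.

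## References

[1] H. Aslani, M. Najafi Kalyani, and D. Khojasteh Salkuyeh, *A parameterized block LU preconditioning for double saddle point problems*, arXiv:2609.12615, 2026.

[2] F. Balani Bakrani, L. Bergamaschi, Á. Martínez, and M. Hajarian, *Some preconditioning techniques for a class of double saddle point problems*, Numer. Linear Algebra Appl. (2024), doi:10.1002/nla.2551.

[3] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.

[4] L. Bergamaschi, *On eigenvalue distribution of constraint-preconditioned symmetric saddle point matrices*, Numer. Linear Algebra Appl., 19 (2012), pp. 754–772.

[5] L. Bergamaschi, M. Ferronato, and Á. Martínez, *Triangular preconditioners for double saddle point linear systems arising in the mixed form of poroelasticity equations*, arXiv:2505.06043, 2025.

[6] S. Bradley and C. Greif, *Eigenvalue bounds for double saddle-point systems*, arXiv:2110.13328, 2021.

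[7] J. Giribet, M. Langer, F. Martínez Pería, F. Philipp, and C. Trunk, *Spectral enclosures for a class of block operator matrices*, arXiv:1903.01519, 2019.

[8] S. Liang and N. Huang, *Randomized inexact block triangular preconditioners for double saddle-point systems in PDE-constrained optimization*, arXiv:2609.01031, 2026.

[9] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[10] S.-Z. Song and Z.-D. Huang, *A class of inexact block factorization preconditioners for indefinite matrices with a three-by-three block structure*, arXiv:2211.09346, 2022.

[11] C. Tretter, *Spectral Theory of Block Operator Matrices and Applications*, Imperial College Press, London, 2008.
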